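\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\def\bbR{\mathbb R}\def\bbE{\mathbb E}\def\rd{{\rm d}}
\let\phi\varphi
\def\tphi{\widetilde\varphi}

\begin{document}

\title{A pointwise proof of the weighted moment-entropy inequality, with corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive Yasaei Sekeh's inequality between the weighted $p$-R\'enyi entropy and the $\alpha$-th deviation by integrating one scalar inequality. For $p\ge1$ and $\alpha<\infty$ it is obtained under the original hypotheses. Counterexamples show that the cases $p<1$ and $\alpha=\infty$ and the equality clause are false as printed, and the same proof gives their corrected forms. Under the regularity needed to integrate by parts, the method also yields the weighted Fisher information and Cram\'er-Rao inequalities, again with corrections.
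\end{abstract}

\section{The weighted R\'enyi entropy power}

The Gaussian law has the largest Shannon entropy for a given second moment and, by Stam \cite{S}, the smallest for a given Fisher information. In 2005 Lutwak, Yang and Zhang \cite{LYZ} carried both facts over to R\'enyi entropy. Yasaei Sekeh \cite{Y} then introduced a weight function, and stated a moment-entropy inequality (MEI), a Fisher information inequality (FII) and a Cram\'er-Rao inequality as Theorems 3.1--3.3 of that paper. Our main object is the MEI, but we treat all three and keep their numbers.

The proof of the MEI in \cite{Y} follows \cite{LYZ}. A relative weighted R\'enyi entropy is introduced and shown to be non-negative, by two different applications of H\"older's inequality for $p\ne1$ and by a weighted Gibbs inequality for $p=1$. It is then estimated in five cases. See Rioul \cite{Ri} for a related unweighted treatment. A second known route to maximum entropy results integrates a tangent-line inequality, that is, uses a Bregman divergence: see Costa, Hero and Vignat \cite{CHV}, Bercher \cite[Appendix A]{B} and, closest to this note, \cite[Remark 2.1]{Y2} for weighted second moments. There a density is compared with a normalized extremal density under a prescribed constraint. The bound in the MEI is of a different form: it mixes two entropy powers with different weights.

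We borrow the tangent-line inequality. The idea added here is to give up the normalization and \emph{multiply the density by the ratio of the two entropy powers being compared}. The entropy terms on one side of the inequality then cancel, and the other side is the MEI itself. No relative entropy and no H\"older, Jensen or Gibbs inequality is needed for the MEI. All values of $p$ and $\alpha$ go through the same estimate, and differ only in a one-line evaluation of its remainder.

Throughout, $f$ is a probability density function (PDF) on $\bbR$, $\phi\ge0$ is a measurable weight function (WF), and $\bbE_f[\phi]=\int\phi f$. The parameters $p$ and $\alpha$ are fixed and omitted from the notation.

\begin{defn}
For $p>0$, the weighted R\'enyi entropy power (WRP) of $f$ is
\[
N_\phi(f)=\Big(\int\phi f^p\Big)^{1/(1-p)}\quad(p\ne1),\qquad
N_\phi(f)=\exp\Big(-\frac{\int\phi f\log f}{\bbE_f[\phi]}\Big)\quad(p=1).
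\]
The generalized deviation of $f$ is
\begin{equation}\label{sigma}
\sigma_\phi(f)=\begin{cases}
\exp\big(\int\phi f\log|x|\,\big/\,\bbE_f[\phi]\big),&\alpha=0,\\
\big(\int\phi f|x|^\alpha\big)^{1/\alpha},&0<\alpha<\infty,\\
\operatorname{ess\,sup}\{|x|:\phi(x)f(x)>0\},&\alpha=\infty.
\end{cases}
\end{equation}
\end{defn}

These are the definitions of \cite{Y}, except that the last line of (\ref{sigma}) is the limit of the middle one. The formula printed there makes the MEI false (Example \ref{ex}(b)). All WRPs, deviations and expectations of WFs that occur are assumed finite and positive, with absolutely convergent defining integrals. We agree that $0\cdot\infty=0$.

Set
\[
\ell(z)=\frac{z^{p-1}}{p-1}\quad(p\ne1),\qquad \ell(z)=\log z\quad(p=1),\qquad \ell(0)=\ell(0+).
\]

\begin{lem}\label{lem}
{\rm(a)} For $u,v\ge0$,
\begin{equation}\label{tangent}
v^p-u^p\ge p\,u\,[\ell(v)-\ell(u)],
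\end{equation}
the right side being $0$ if $u=0$. Equality holds only for $u=v$.

{\rm(b)} Let $f,g$ be PDFs, $\psi,\phi$ be WFs and $\lambda=N_\psi(f)/N_\phi(g)$. If $p\ne1$ then
\[
\int\psi f\,\ell(\lambda f)=\int\phi\,g\,\ell(g).
\]
If $p=1$, the same holds with the right side multiplied by $\bbE_f[\psi]/\bbE_g[\phi]$.
\end{lem}

\noindent{\bf Proof.} (a) Since $\ell'(w)=w^{p-2}$, the left side minus the right side is $p\int_u^v(w-u)w^{p-2}\,\rd w$, which is positive unless $u=v$.

(b) By the definition of the WRP, the two integrals are $\ell(\lambda/N_\psi(f))$ and $\ell(1/N_\phi(g))$. For $p=1$ they carry the extra factors $\bbE_f[\psi]$ and $\bbE_g[\phi]$. \hfill$\blacksquare$

\section{Generalized Gaussian densities}

Let $\alpha\in[0,\infty]$ and $p>1/(1+\alpha)$. Read $|x|^\infty$ as $0$ for $|x|\le1$ and as $+\infty$ otherwise. The generalized Gaussian PDF is
\[
G(x)=\begin{cases}
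a\,\big(1+(1-p)|x|^\alpha\big)_+^{1/(p-1)},&\alpha>0,\ p\ne1,\\
a\,\exp(-|x|^\alpha),&\alpha>0,\ p=1,\\
a\,(-\log|x|)_+^{1/(p-1)},&\alpha=0.
\end{cases}
\]
For $\alpha=\infty$ it is uniform on $[-1,1]$. The value of the normalizing constant $a>0$ will not be needed. Put
\[
U(x)=\ell(a)-a^{p-1}|x|^\alpha\quad(\alpha>0),\qquad U(x)=-\ell(a)\log|x|\quad(\alpha=0).
\]
Then $\ell(G)=U_+$ for $p>1$ and $\ell(G)=U$ for $p\le1$. Hence
\begin{equation}\label{U}
\ell(G)\ge U,\quad\text{with equality where }G>0.
\end{equation}

The next definition plays no part in the MEI.

\begin{defn}\label{defJ}
Let $\alpha\in[1,\infty]$ and $1/\alpha+1/\beta=1$. The weighted Fisher information of $f$ with WF $w$ is
\[
J_w(f)=\int_{\{f>0\}}w\,|f^{p-2}f'|^\beta f .
\]
Thus $J_w(f)^{1/\beta}$ is the norm of $w^{1/\beta}f^{p-2}f'$ in $L^\beta(f\,\rd x)$. For $\alpha=1$ this symbol denotes the $L^\infty(f\,\rd x)$ norm, with $w^{1/\beta}$ replaced by its limit as $\beta\to\infty$.
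\end{defn}

For $1<\alpha<\infty$ this agrees with \cite{Y}. At the two endpoints we use the limiting expressions in place of the separate conventions made there.

\section{Main inequalities}

\begin{thm}\label{MEI}
{\rm(The MEI, cf.\ \cite[Theorem 3.1]{Y}.)} Let $\alpha\in[0,\infty]$ and $p>1/(1+\alpha)$. Given a PDF $f$ and a WF $\phi$, set
\[
t=\frac{\sigma_\phi(f)}{\sigma_\phi(G)},\qquad \lambda=\frac{N_\phi(f)}{N_\phi(G)},\qquad \phi^*(x)=\phi(tx).
\]
Assume that
\begin{equation}\label{hyp}
\bbE_f[\phi]\ge\bbE_G[\phi]\ \text{ if }p\ge1,\qquad \bbE_f[\phi]\le\bbE_G[\phi]\ \text{ if }p<1,
\end{equation}
and, if $p=1$, also that $\bbE_f[\phi]\ge\bbE_G[\phi^*]$. Then
\begin{equation}\label{mei}
\frac{N_\phi(f)}{\sigma_\phi(f)}\le\frac{N_\phi(G)^p\,N_{\phi^*}(G)^{1-p}}{\sigma_\phi(G)}.
\end{equation}
Equality holds if and only if $\lambda f(x)=G(x/t)$ a.e.\ on $\{\phi>0\}$ and, when $p=1$, $\bbE_f[\phi]=\bbE_G[\phi^*]$.
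\end{thm}

\noindent{\bf Proof.} Take $u=\lambda f(x)$ and $v=G(x/t)$ in (\ref{tangent}), use (\ref{U}), and integrate against $\phi$:
\begin{equation}\label{key}
t\int\phi^*G^p-\lambda^p\int\phi f^p\ \ge\ p\lambda\Big[\int\phi f\,U(x/t)-\int\phi f\,\ell(\lambda f)\Big].
\end{equation}
We check that the bracket is non-negative. Write $\theta=\bbE_f[\phi]/\bbE_G[\phi]$ and $H=\int\phi\,G\,U=\int\phi\,G\,\ell(G)$. For $\alpha>0$ the choice of $t$ gives
\[
\int\phi f\,|x/t|^\alpha=\int\phi\,G\,|x|^\alpha=:\mu .
\]
(For $\alpha=\infty$ both sides vanish, since $\sigma_\phi(G)\le1$ and so $t\ge\sigma_\phi(f)$.) For $\alpha=0$ it gives $\int\phi f\log|x/t|=\theta\int\phi\,G\log|x|$. Therefore
\[
\int\phi f\,U(x/t)=\begin{cases}
\phantom{\theta}H+(\theta-1)\,\ell(a)\,\bbE_G[\phi],&\alpha>0,\ p\ne1,\\
\theta H+(\theta-1)\,\mu,&\alpha>0,\ p=1,\\
\phantom{\theta}H+(\theta-1)\,H,&\alpha=0\ \ (\text{so }p>1,\ H>0).
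\end{cases}
\]
In each line the first term equals $\int\phi f\,\ell(\lambda f)$, by Lemma \ref{lem}(b). The second is non-negative by (\ref{hyp}), as $\ell(a)$ has the sign of $p-1$ for $p\ne1$. Thus
\begin{equation}\label{final}
\lambda^p\int\phi f^p\le t\int\phi^*G^p.
\end{equation}
For $p\ne1$ this reads $N_\phi(f)\,N_\phi(G)^{-p}\le t\,N_{\phi^*}(G)^{1-p}$, which is (\ref{mei}). For $p=1$ it gives $\lambda\,\bbE_f[\phi]\le t\,\bbE_G[\phi^*]\le t\,\bbE_f[\phi]$, so $\lambda\le t$, which is again (\ref{mei}).

Equality in (\ref{final}) forces equality in (\ref{tangent}), that is $u=v$, a.e.\ on $\{\phi>0\}$. Conversely, that condition makes the two sides of (\ref{final}) equal. The equality clause follows. \hfill$\blacksquare$

\medskip
Theorem \ref{MEI} departs from the statement in \cite{Y} in three places. In each of them the printed statement fails.

\begin{exam}\label{ex}\rm
(a) In \cite{Y} the hypothesis $\bbE_f[\phi]\ge\bbE_G[\phi]$ is imposed for $p<1$ too. Let $1/(1+\alpha)<p<1$, $\phi=\mathbf 1_{(0,\infty)}$ and $f=2\phi G$. Then $\bbE_f[\phi]=1>\bbE_G[\phi]$. Since $\phi^*=\phi$, (\ref{mei}) says that $\lambda\le t$. But $\lambda=2^{p/(1-p)}>2^{1/\alpha}=t$.

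(b) For $\alpha=\infty$, the deviation in \cite{Y} is $\operatorname{ess\,sup}\{\phi(x)|x|:f(x)>0\}$. Let $\phi(x)=|x|^{-1}\mathbf 1(|x|\ge1/2)$ and let $f$ be uniform on $[-2,2]$. With that definition $t=1$ and $\phi^*=\phi$, and $\bbE_f[\phi]=\bbE_G[\phi]=\log2$. Yet $\lambda=2$ for every $p>0$, so (\ref{mei}) fails.

(c) In \cite{Y} equality is claimed only for $f\equiv G$. For $\phi\equiv1$, every dilate $t^{-1}G(x/t)$ gives equality.
\end{exam}

\begin{rem}\rm
For $\alpha=\infty$ the proof uses only that $\phi f=0$ a.e.\ outside $[-t,t]$. It therefore also covers the printed deviation whenever this support condition, which the argument in \cite{Y} takes for granted, is true. Likewise, the printed equality clause is recovered when $\phi>0$ a.e.\ and $t=1$: integrating $\lambda f=G$ gives $\lambda=1$.
\end{rem}

We turn to the FII. Let $\alpha\ge1$, let $f$ be locally absolutely continuous on $\bbR$, and put $\Omega=\{f>0\}$. As in \cite{LYZ,Y}, define $s$ on $\Omega$ by
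\[
\int_{-\infty}^x f=\int_{-\infty}^{s(x)}G .
\]
Then $s$ is strictly increasing and $C^1$, $G(s)\,s'=f$, and $s$ carries the law $f$ to the law $G$. Write $\tphi=\phi\circ s$. For $p\ne1$ assume $\phi>0$ a.e., so that the following WFs are defined:
\[
\psi=\phi,\qquad \rho_s=(\tphi/\phi^p)^{1/(1-p)},\qquad \rho_1=\phi^{\alpha/(1-p)},\qquad \rho_2=\phi^{p\beta/(p-1)}.
\]
The last two are used only for $\alpha<\infty$, and $\rho_2^{1/\beta}=\phi^{p/(p-1)}$ also when $\beta=\infty$. For $p=1$ put $\psi=\rho_s=\tphi$.

\begin{thm}\label{FII}
{\rm(The FII, cf.\ \cite[Theorem 3.2]{Y}.)} Let $\alpha\in[1,\infty]$, $p>1/(1+\alpha)$, and let $f$, $\phi$ be as just described. Assume that $s\rho_s$ is locally absolutely continuous on $\Omega$ (as it is if $\phi$ is positive and locally absolutely continuous), and that $\eta=\int_\Omega s\rho_s'f^p$ converges absolutely. Then
\begin{equation}\label{fii}
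\Big(\frac{N_\phi(G)}{N_\psi(f)}\Big)^p\int\phi\,G^p\ \le\ pK-\eta,
\end{equation}
where
\[
K=\begin{cases}
\sigma_{\rho_1}(G)\,J_{\rho_2}(f)^{1/\beta},&\alpha<\infty,\ p\ne1,\\
\sigma_{\phi}(G)\,J_{\tphi}(f)^{1/\beta},&\alpha<\infty,\ p=1,\\
J_{\rho_s}(f),&\alpha=\infty.
\end{cases}
\]
\end{thm}

The proof uses the same multiplier and is deferred to the Appendix.

\begin{rem}\label{compare}\rm
We compare (\ref{fii}) with the three inequalities of \cite[Theorem 3.2]{Y}. Let $\alpha<\infty$ and $c=\alpha a^{p-1}$. By (\ref{U}), $|G^{p-2}G'|=c|x|^{\alpha-1}$ a.e.\ on $\{G>0\}$. This gives the first identity below and, after integration by parts, the second:
\[
\sigma_w(G)\,J_w(G)^{1/\beta}=c\int w|x|^\alpha G,\qquad \int G^p=pc\int|x|^\alpha G.
\]
Let $\langle w\rangle_Y$ and $\langle w\rangle_Z$ be the means of $w$ under the PDFs proportional to $|x|^\alpha G$ and to $G^p$. Then
\begin{equation}\label{ident}
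p\,\sigma_w(G)\,J_w(G)^{1/\beta}=\frac{\langle w\rangle_Y}{\langle w\rangle_Z}\int w\,G^p .
\end{equation}

(a) For $p\ne1$, divide (\ref{fii}) by $\int\rho_1G^p$ and use (\ref{ident}):
\[
\frac{N_\phi(G)}{N_{\rho_1}(G)}\Big[\frac{N_{\rho_1}(G)}{N_\phi(f)}\Big]^p\le
\Big[\frac{J_{\rho_2}(f)}{J_{\rho_1}(G)}\Big]^{1/\beta}\frac{\langle\rho_1\rangle_Y}{\langle\rho_1\rangle_Z}-\eta\,N_{\rho_1}(G)^{p-1}.
\]
This is the first inequality of \cite{Y}. Indeed, the substitution $z=(G(x)/a)^{|p-1|}$ turns $2\langle\rho_1\rangle_Y$ and $2\langle\rho_1\rangle_Z$ into the Beta expectations used there. For $p>1$ it gives $Z\sim{\rm Beta}\big(\frac{2p-1}{p-1},\frac1\alpha\big)$; these two parameters are printed in \cite{Y} in the opposite order.

(b) For $p=1$, (\ref{fii}) and (\ref{ident}) give
\[
\frac{N_\phi(G)\,\bbE_G[\phi]}{N_{\tphi}(f)}\le\Big[\frac{J_{\tphi}(f)}{J_\phi(G)}\Big]^{1/\beta}\langle\phi\rangle_Y-\bbE_f[s\,\tphi'].
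\]
The second inequality of \cite{Y} has the left side raised to the power $\bbE_G[\phi]$. That version is false: for $\phi\equiv2$ and $f=G$ it reads $4\le2$.

(c) The third inequality of \cite{Y}, for $\alpha=\infty$, is also false, and (\ref{fii}) replaces it. For $\phi=1+x^2$ and $f=G$ it reads $1\le1-\eta/(pJ)$. Here $\eta=2^{2-p}/3$, and $J>0$ is the total-variation Fisher information of $G$ used there.
\end{rem}

Combining the two theorems gives the last result.

\begin{thm}
{\rm(The Cram\'er-Rao inequality, cf.\ \cite[Theorem 3.3]{Y}.)} Under the hypotheses of both Theorem \ref{MEI} and Theorem \ref{FII},
\[
pK-\eta\ \ge\ \frac{\sigma_\phi(G)}{\sigma_\phi(f)}\times\begin{cases}
\Big(\dfrac{N_{\phi^*}(G)}{N_\phi(G)\,N_\phi(f)}\Big)^{p-1},&p\ne1,\\[3mm]
\bbE_G[\phi]\,N_\phi(f)\big/N_{\tphi}(f),&p=1.
\end{cases}
\]
\end{thm}

\noindent{\bf Proof.} The left side of (\ref{mei}) divided by its right side is at most $1$. Multiply the left side of (\ref{fii}) by this quotient. \hfill$\blacksquare$

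\medskip
For $p>1$ and $\alpha<\infty$, division by $\int\rho_1G^p$ as in Remark \ref{compare}(a) gives the form stated in \cite{Y}. The forms stated there for $p=1$ and for $\alpha=\infty$ fail on the examples in Remark \ref{compare}(b) and (c).

\section*{Appendix}

{\bf Proof of Theorem \ref{FII}.} The plan of transporting $f$ to $G$, integrating by parts and applying H\"older's inequality comes from \cite{LYZ,Y}. Lemma \ref{lem} replaces the separate entropy estimates for $p\ne1$ and $p=1$. We treat the boundary terms directly, because the lemma quoted for them in \cite{Y} needs a monotone factor and $s\rho_s$ need not be monotone.

Let $\lambda=N_\psi(f)/N_\phi(G)$. Put $r=(\phi/\tphi)^{1/(p-1)}$ if $p\ne1$ and $r=1$ if $p=1$, so that $\tphi\,r^p=\rho_s$ and $\tphi\,\ell(rz)=\psi\,\ell(z)$. Take $u=G(s)$ and $v=\lambda rf$ in (\ref{tangent}), multiply by $\tphi\,s'$ and integrate over $\Omega$. Since $G(s)s'=f$,
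\[
\lambda^p\int_\Omega\rho_s\,s'f^p-\int\phi\,G^p\ \ge\ p\Big[\int\psi f\,\ell(\lambda f)-\int\phi\,G\,\ell(G)\Big].
\]
The bracket vanishes by Lemma \ref{lem}(b); for $p=1$ note that $\bbE_f[\tphi]=\bbE_G[\phi]$. So the left side of (\ref{fii}) is at most $\int_\Omega\rho_s\,s'f^p$.

We may assume $K<\infty$. Set $h=s\rho_sf^p$. Then
\[
\int_\Omega\Big|h\,\frac{f'}{f}\Big|=\int_\Omega|s|\,\rho_s\,|f^{p-2}f'|\,f\le K .
\]
For $\alpha=\infty$ this holds because $|s|\le1$. For $\alpha<\infty$ it is H\"older's inequality with exponents $\alpha,\beta$ for the measure $f\,\rd x$, where $|s|\rho_s$ is split as
\[
|s|\,\tphi^{1/(1-p)}\cdot\phi^{p/(p-1)}\quad(p\ne1),\qquad |s|\,\tphi^{1/\alpha}\cdot\tphi^{1/\beta}\quad(p=1).
\]

Let $I$ be a component interval of the open set $\Omega$. At each end of $I$ we have $\liminf f=0$, by continuity at a finite end and by integrability at an infinite one. Hence $(\log f)'$ is not integrable near either end. Since $h\,(\log f)'$ is integrable, $h\to0$ along some monotone sequence tending to each end. Integrate
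\[
h'=\rho_s\,s'f^p+s\rho_s'f^p+p\,h\,f'/f
\]
between the points of these two sequences and pass to the limit. Monotone convergence applies to the first term on the right, and dominated convergence to the other two. Summing over the components,
\[
\int_\Omega\rho_s\,s'f^p=-\eta-p\int_\Omega h\,\frac{f'}{f}\le pK-\eta .
\]
This proves (\ref{fii}). \hfill$\blacksquare$

\end{document}
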